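# The Number of Compact Well-Separated Partitions Under Changes of Scale, and the Cost of Detecting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunn's compact separated (CS) and compact well-separated (CWS) clusters are defined relative to one metric, for which a data set has at most one $k$-partition of either kind. We ask how many such partitions appear when the coordinate axes may be rescaled, and how hard they are to find. For $N$ points in $R^n$, the two definitions behave very differently. There are data sets in which every partition is CS under some rescaling, and deciding whether a rescaling yields two CS clusters is NP-complete. By contrast, at most $(nN)^{O(k\log N)}$ $k$-partitions can be CWS, and this exponent has the right order when $\max(k,\log n)^4\le N\le n$. CWS clusters can be detected within the same bound, up to a factor polynomial in the input length and in the number of digits to which the separation index is resolved. For relative accuracy $\varepsilon$, a randomized process on fuzzy partitions replaces the exponent by $O(k\log(k/\varepsilon))$. Under the randomized exponential time hypothesis both exponents have optimal order, the second for sufficiently small $\varepsilon\le 1/k$.

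## 1. Introduction

A partitioning method that works with distances inherits the units in which the data were recorded. When the coordinates measure unlike quantities these units are arbitrary, and many procedures therefore adjust coordinate weights together with the clusters, usually by local improvement [2], [3].

Dunn [1] introduced two notions of cluster. A partition is CS if every distance within a cluster is smaller than every distance between clusters. It is CWS if the same holds when distances between clusters are measured from a point to a convex hull. In Sect. 3 of [1] he mentions, without pursuing it, that one might look for CWS clusters relative to any member of a class of metrics. We take this up for the class generated by changes of units. *How many different CWS partitions can one data set have as its axes are rescaled, and what does it cost to find one?*

For a single metric there is at most one CS $k$-partition, and single linkage finds it. For $n$ variable weights, the best earlier approach known to us divides the weight space into cells on which a linkage algorithm has constant output. This is the method of Balcan, Dick and Lang [4] and of Balcan, Seiler and Sharma [5], and its worst-case bound is $N^{O(n)}$.

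Three other lines of work are close. Balcan, Blum and Vempala [6] proposed measuring a clustering property by the length of a list that covers all partitions having it. Karnin et al. [7] give nearly matching upper and lower bounds for finding a large-margin split of unlabeled data in a fixed metric. Bressan et al. [8] recover clusters that have a convex hull margin in an unknown seminorm, using a number of label queries exponential in the dimension.

In Sect. 3 we replace the exponential dependence on $n$ by a quasi-polynomial one. The largest possible number of CWS $k$-partitions is $n^{\Theta(k\log N)}$ in the range $\max(k,\log n)^4\le N\le n$. The number of clusters need not be fixed, and no slack is added to Dunn's definition.

Sections 4 and 5 give two detection algorithms, and Sect. 6 gives matching lower bounds under the randomized exponential time hypothesis. Under that hypothesis, detection for fixed $k$, with the accuracy given in binary, is neither polynomial nor NP-hard. Section 7 shows that the problem becomes NP-hard if CWS is relaxed to CS, or if arbitrary inner products are admitted.

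Several tools are borrowed. The upper bounds rest on a sparsification theorem of Cohen, Nelson and Woodruff [9], which extends [10]. We apply it after splitting off leading singular vectors, as Cohen et al. [11] do for the $k$-means cost. The passage from rules that are good on average to an exact majority vote comes from boosting [12], and Sect. 5 uses multiplicative weights [13]. Our extremal data sets imitate hashed membership tests [14]. Other natural problems of quasi-polynomial complexity appear in [15], [16].

## 2. Separated Clusters and Scale Transformations

Let $X\subset R^n$ have $N$ elements, and let $2\le k\le N$. We write a partition into non-empty sets $X_1,\dots,X_k$ as a map $P$ from $X$ onto $\{1,\dots,k\}$. A *weight vector* $\lambda\ge0$ defines

$$\langle x,y\rangle_\lambda=\sum_j\lambda_jx_jy_j,\qquad |x|_\lambda^2=\langle x,x\rangle_\lambda .$$

Positive weight vectors correspond to changes of units. With Co denoting the convex hull, the indices of [1] are

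$$\alpha=\frac{\min_{q\ne r}\operatorname{dist}(X_q,X_r)}{\max_p\operatorname{diam}X_p},\qquad 
\beta=\frac{\min_{q\ne r}\operatorname{dist}(X_q,\operatorname{Co}X_r)}{\max_p\operatorname{diam}X_p}.$$

The partition is CS if $\alpha>1$ and CWS if $\beta>1$. Every CWS partition is CS, and every CS partition has the following property.

(∗) A pair of points that is no farther apart than some pair in a common cluster is itself in a common cluster.

**Definition 1.** $P$ is *$b$-separated under $\lambda$* if, relative to $|\cdot|_\lambda$, all clusters have diameter at most 1 and $\operatorname{dist}(X_q,\operatorname{Co}X_r)\ge b$ for all $q\neq r$.

By scaling and continuity, $P$ is CWS under some positive weight vector if and only if it is $b$-separated for some $b>1$ and some $\lambda\ge0$.

**Detection Problem.** The input is a rational set $X$, an integer $k$, and rationals $b\ge1$ and $0<\varepsilon\le 1/2$. Either find $P$ and $\lambda$ such that $P$ is $(1-\varepsilon)b$-separated under $\lambda$, or report correctly that no $k$-partition is $b$-separated under any weight vector.

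We write $L$ for the binary length of the input. Logarithms are natural, and constants in exponents are absolute.

## 3. The Number of Well-Separated Partitions

Suppose that $P$ is 1-separated under $\lambda$, and drop the subscript $\lambda$. Let $c_q$ be the midpoint of a pair of points realizing the diameter of $X_q$, and put $\ell(p,q)=|c_p-c_q|$.

**Lemma 1.** If $x\in X_q$ and $p\ne q$, then

$$|x-c_q|^2\le\tfrac34,\qquad |x-c_p|^2\ge1,\qquad \ell(p,q)^2\ge\tfrac34 .$$

*Proof.* The second inequality holds because $c_p\in\operatorname{Co}X_p$. If $a,a'$ is the pair defining $c_q$, then for every $y$,

$$|y-c_q|^2=\tfrac12|y-a|^2+\tfrac12|y-a'|^2-\tfrac14|a-a'|^2 .$$

Taking $y=x$ gives the first inequality, and taking $y=c_p$ gives the third. QED

The gap between $3/4$ and $1$ is what the convex hull contributes. We show that it survives, for most points, when all but $O(k)$ coordinates are discarded. Below, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

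**Sparsification Theorem** [9]. Let $A$ be a real matrix with $n$ rows, with $\|A\|\le1$ and $\|A\|_F^2\le r$, where $r\ge1$. For $0<\eta<1$ there is a non-negative diagonal matrix $D$ with $O(r/\eta^2)$ non-zero entries such that $\|A^tDA-A^tA\|\le\eta$.

**Lemma 2.** There is an absolute integer constant $C$ with the following property. For every probability distribution $\mu$ on $X$ there is a weight vector $\lambda'$ with at most $Ck$ non-zero entries such that

$$\sum_x\mu(x)\,\ell(h(x),P(x))^2\le\frac1{100},$$

where $h(x)$ is the least index $p$ minimizing $|x-c_p|_{\lambda'}$.

*Proof.* After multiplying the $j$th coordinate by $\sqrt{\lambda_j}$, we may assume that $|\cdot|$ is the Euclidean norm. Put $r_x=x-c_{P(x)}$, and let $R$ have columns $\sqrt{\mu(x)}\,r_x$. Then $\|R\|_F\le1$.

Let $W$ be the span of the differences $c_p-c_q$ and the $k$ leading left singular vectors of $R$ (all of them, if there are fewer). Thus $\dim W\le 2k$. Let the columns of $U$ be an orthonormal basis of $W$, and put $\Pi=UU^t$ and $R'=(I-\Pi)R$. We have

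$$U^tR'=0,\qquad \|R'\|^2\le 1/k,\qquad \|R'\|_F\le1.$$

Hence $A=[\,U,\ \sqrt k\,R'\,]$ satisfies $\|A\|\le1$ and $\|A\|_F^2\le3k$.

Apply the Sparsification Theorem with $\eta=10^{-3}$, and let $\lambda'$ be the diagonal of $D$. The upper left block of $A^tDA-A^tA$ gives

$$|v^t(D-I)v'|\le\eta\,|v|\,|v'|\qquad(v,v'\in W).\tag{1}$$

The upper right block gives $\|U^tDR'\|\le\eta/\sqrt k$. Since $U^tDR'$ has rank at most $2k$, the numbers $\xi_x=|U^tD(I-\Pi)r_x|$ satisfy

$$\sum_x\mu(x)\xi_x^2=\|U^tDR'\|_F^2\le2\eta^2.\tag{2}$$

Suppose that $h(x)=p\ne q=P(x)$, and put $v=c_p-c_q$ and $\ell=|v|$. By Lemma 1,

$$G:=|x-c_p|^2-|x-c_q|^2=v^tv-2v^tr_x\ge\max(\tfrac14,\ \ell^2-2\ell)\ge\ell^2/20 .$$

For the last step, treat $\ell^2\le5$ and $\ell^2>5$ separately. The corresponding quantity for $\lambda'$, namely $G'=v^tDv-2v^tDr_x$, is at most zero. Split $r_x$ into $\Pi r_x$ and $(I-\Pi)r_x$. Since $|r_x|\le\ell$, inequality (1) gives

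$$\ell^2/20\le G-G'\le3\eta\ell^2+2\ell\xi_x .$$

Thus $\ell\le50\xi_x$. By (2), the sum in the statement is at most $5000\eta^2<1/100$. QED

Let $\mathcal E$ be the set of all maps $h:X\to\{1,\dots,k\}$ obtained as follows. Choose $k$ midpoints of pairs of data points (the two points may coincide) and a weight vector with at most $Ck$ non-zero entries. Assign each point to its nearest midpoint, breaking ties by least index. The set $\mathcal E$ depends only on $X$ and $k$.

**Lemma 3.** We have $|\mathcal E|\le(nN)^{O(k)}$, and for rational $X$ the set $\mathcal E$ can be listed in time $(nN)^{O(k)}L^{O(1)}$. If $P$ is 1-separated under $\lambda$, there is a probability distribution $\pi$ on $\mathcal E$ such that, for every $x\in X$,

$$\sum_h\pi(h)\,\ell(h(x),P(x))^2\le\frac1{100},\qquad \pi\{h:h(x)\ne P(x)\}\le\frac1{75}.\tag{3}$$

*Proof.* There are at most $N^{2k}n^{Ck}$ choices of the midpoints and of a set of $\min(n,Ck)$ coordinates containing the support. For each choice, $h$ is determined by the signs of at most $Nk^2$ linear forms in at most $Ck$ weights. By the usual count of the faces of a hyperplane arrangement, there are at most $(2Nk^2+1)^{Ck}$ sign patterns. They can be listed by introducing the forms one at a time and testing each extension by linear programming.

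The first inequality in (3) follows from Lemma 2 and the minimax theorem, applied to the finite game in which one player picks $h$ and the other picks $x$. The second follows from the first and Lemma 1. QED

**Theorem 1.** At most $(nN)^{O(k\log N)}$ $k$-partitions of $X$ are 1-separated under some weight vector. In particular, this bounds the number that are CWS under some change of units. For rational $X$, a list of this length containing all of them can be computed in time $(nN)^{O(k\log N)}L^{O(1)}$.

*Proof.* Let $P$ be such a partition, and draw $T=\lceil\log N\rceil$ maps independently from $\pi$. At a given $x$, at least half of them err with probability at most $2^T75^{-T/2}<4^{-T}<1/N$. Hence $P$ is the pointwise majority of some $T$ members of $\mathcal E$. List all such majorities that are $k$-partitions. QED

We next show that the exponent cannot be improved.

**Construction.** Let $K=\lfloor k/2\rfloor$, let $g,s\ge1$ be integers, and put $q=3^g$ and $\delta=1/(10q)$. The coordinates consist of one *address* coordinate and $K$ disjoint blocks $\Omega_1,\dots,\Omega_K$. Each block is indexed by the tuples $(H,y_1,\dots,y_s)$, where $H:\mathbb F_3^g\to\mathbb F_3^2$ is linear and $y_i\in\mathbb F_3^2$. The dimension is therefore $K9^{g+s}+1$.

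Let $\mathbf 1_t$ be the indicator vector of $\Omega_t$. For $1\le i\le s$ and $a\in\mathbb F_3^g$, let $B_{tia}$ be the indicator vector of the coordinates in $\Omega_t$ with $Ha=y_i$. *Group $t$* consists of the following points, each given address $t$:

$$0,\qquad 3\cdot\mathbf 1_t,\qquad(6+\delta)\mathbf 1_t,\qquad(9+\delta)\mathbf 1_t,\qquad f_{tia}=2\cdot\mathbf 1_t+5B_{tia}\quad(\text{all }i,a).$$

We call the points $f_{tia}$ *switches*, and we omit the address when computing within a group. If $k$ is odd, the single point $0$ with address $K+1$ forms one more group.

A *selection* is a choice of one $a_{ti}\in\mathbb F_3^g$ for each pair $(t,i)$. Its weight vector $\lambda$ is 16 on the address. On $\Omega_t$ it is the uniform probability distribution on the tuples $(H,Ha_{t1},\dots,Ha_{ts})$. A random linear map $H$ identifies two given distinct vectors with probability $1/9$, so

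$$\lambda\cdot B_{tia}=\begin{cases}1&a=a_{ti}\\ 1/9&a\ne a_{ti}.\end{cases}\tag{4}$$

The partition of the selection splits group $t\le K$ in two. The *low* cluster contains $0$, $3\cdot\mathbf 1_t$ and the unselected switches, and the *high* cluster contains the rest. The extra group, if present, is one cluster.

**Lemma 4.** Under the weight vector of a selection, the clusters of its partition have diameter at most 3, and their convex hulls are at least $3+\delta$ apart.

*Proof.* By (4), unselected switches $f,f'$ of group $t$ satisfy

$$|f|^2=4+\tfrac{45}9=9,\qquad|f-3\cdot\mathbf 1_t|^2=\tfrac83,\qquad|f-f'|^2\le\tfrac{50}9 .$$

A selected switch is at distance zero from $7\cdot\mathbf 1_t$. This bounds the diameters. The low and high clusters lie in balls of radius 3 about $0$ and $(9+\delta)\mathbf 1_t$, and these centers are $9+\delta$ apart. The address keeps the hulls of different groups at distance at least 4. QED

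**Theorem 2.** There are absolute constants $c>0$ and $N_0$ with the following property. If $k\ge2$, $N\ge N_0$ and $\max(k,\log n)^4\le N\le n$, then some set of at most $N$ points in $R^n$ has at least $n^{ck\log N}$ $k$-partitions that are CWS under changes of units.

*Proof.* Take $g=\lfloor\frac14\log_3N\rfloor$ and $s=\lfloor\frac14\log_9n\rfloor$. The construction has at most $K(4+sq)+1\le N$ points and at most $n/2+1\le n$ coordinates, and we pad it with zero coordinates. Different selections give different partitions. There are $3^{gKs}$ selections, and each gives a CWS partition by Lemma 4. QED

## 4. Detection I: Exhaustion

To use the list in Theorem 1 we need a test for a proposed partition $Q$. When the following test fails, it also indicates where $Q$ is wrong.

**Lemma 5.** Given a $k$-partition $Q$ and the input of the Detection Problem, one can compute in polynomial time one of the following.

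a. A weight vector under which $Q$ is $(1-\varepsilon)b$-separated.

b. A probability distribution $\omega$ on $X$ with this property: if $P$ is $b$-separated under $\lambda$, and $x\mapsto\hat x$ is any map of $X$ into itself with $P(\hat x)=Q(x)$, then
$$\sum_x\omega(x)|x-\hat x|_\lambda^2\ge(\varepsilon/16)^2 .$$

*Proof.* Put $b'=(1-\varepsilon/2)b$ and $T=\lceil2N/\varepsilon\rceil$. Consider the following linear inequalities in $\lambda$:

$$\lambda\ge0,\qquad|x-x'|_\lambda^2\le1,\qquad|x-y|_\lambda^2\ge b'^2.\tag{5}$$

Here $x,x'$ range over pairs in a common class of $Q$. The point $y=\sum t_zz$ ranges over convex combinations of a class not containing $x$, with coefficients that are multiples of $1/T$. Each inequality has polynomial binary length.

Run the ellipsoid method on (5). At a trial point $\lambda$, check the first two kinds of inequality directly. If they hold, compute all point-to-hull distances exactly by convex quadratic programming [17]. If these are all at least $(1-\varepsilon)b$, stop with outcome a. Otherwise, take a nearest hull point that is too close, round its coefficients down to multiples of $1/T$, and give the remainder to one vertex. This moves the point by at most $N/T\le\varepsilon b/2$, and so yields a violated inequality of the third kind.

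If outcome a never occurs, the ellipsoid method ends with polynomially many inequalities from (5) that have no common solution [18, Chap. 6]. By Farkas' lemma, we can then compute probability distributions $\mu$ on pairs $(x,x')$ and $\nu$ on pairs $(x,y)$ such that

$$E_\nu(x_j-y_j)^2\le b'^2\,E_\mu(x_j-x_j')^2\qquad(1\le j\le n).\tag{6}$$

Any mass missing from $\mu$ is placed on a pair $(x,x)$. Let $\omega$ be the average of four laws: those of $x$ and $x'$ under $\mu$, that of $x$ under $\nu$, and that of a point $z$ drawn with probabilities $t_z$ under $\nu$.

Take $P$, $\lambda$ and $\hat x$ as in b, and let $e^2=E_\omega|x-\hat x|_\lambda^2$. Each of the four laws has mean square displacement at most $4e^2$. With $\hat y=\sum t_z\hat z$, we have

$$|\hat x-\hat x'|_\lambda\le1,\qquad|\hat x-\hat y|_\lambda\ge b,\qquad|y-\hat y|_\lambda^2\le\sum t_z|z-\hat z|_\lambda^2 .$$

Multiply (6) by $\lambda_j$, sum over $j$, and apply Minkowski's inequality to both sides. This gives $b-4e\le b'(1+4e)$. Hence $\varepsilon b/2\le8eb$. QED

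**Theorem 3.** The Detection Problem can be solved deterministically in time $(nN)^{O(k\log N)}L^{O(1)}$.

*Proof.* Apply Lemma 5 to every partition listed in Theorem 1. A $b$-separated partition is on the list, and it cannot give outcome b, as the choice $\hat x=x$ shows. QED

Since $\varepsilon$ is written in binary, it may be exponentially small here.

## 5. Detection II: A Process on Fuzzy Partitions

When only moderate accuracy is wanted, one need not examine the whole list.

**Theorem 4.** A randomized algorithm solves the Detection Problem with probability at least $2/3$ in time $(nN)^{O(k\log(k/\varepsilon))}L^{O(1)}$. Any pair $P,\lambda$ that it returns is $(1-\varepsilon)b$-separated.

The idea is to sample from $\omega$ in order to locate a mislabeled point. The difficulty is that a mistake between two distant clusters may have very small $\omega$-mass. We arrange that correcting such a mistake brings a correspondingly large gain.

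Suppose that $P$ is $b$-separated under $\lambda$, and take $\ell$ and $\pi$ from Sect. 3. Let $\hat\ell(q,r)$ be the minimax chain distance between the midpoints, as in Sect. 2 of [1]. It is an ultrametric with $\hat\ell\le\ell\le k\hat\ell$. Then

$$\rho(q,r)=\min(N,\lceil\hat\ell(q,r)\rceil)$$

is also an ultrametric, and $\rho\le2\ell$ by Lemma 1. Consequently (3) gives

$$\pi\{h:h(x)=p\}\le\frac1{25\,\rho(P(x),p)^2}\qquad(p\ne P(x)).\tag{7}$$

The value $\rho(q,r)$ is the largest label on the path from $q$ to $r$ in a spanning tree with edge labels in $\{1,\dots,N\}$. The algorithm tries all such labeled trees, and all choices of distinct points $a_1,\dots,a_k\in X$. There are $N^{O(k)}$ possibilities. We analyze one in which $\rho$ is correct and $a_q\in X_q$ for all $q$. Redefine every $h\in\mathcal E$ to take the value $q$ at $a_q$, keeping any duplicates. This preserves (3) and (7).

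The state of the process is a probability vector $w$ on $\mathcal E$, initially uniform. To *multiply $(x,p)$ by $t$* means to multiply $w(h)$ by $t$ whenever $h(x)=p$, and then to normalize. One round is as follows.

*Step 1.* Form the fuzzy partition $u_p(x)=w\{h:h(x)=p\}$, and let $Q(x)$ be an index of largest membership. Since $Q(a_q)=q$, the map $Q$ is a $k$-partition.

*Step 2.* Call $p\ne Q(x)$ a *rival* at $x$ if $u_p(x)>1/\rho(Q(x),p)$. If there are no rivals, go to Step 3. Otherwise fix a point $x$ that has one, let $p$ be its rival of largest membership, and put $\tau=u_p(x)$. With probability $1-\tau$, multiply $(x,p)$ by $1/2$. With probability $\tau$, choose $r\ne Q(x)$ uniformly and multiply $(x,r)$ by $\lfloor1/\tau\rfloor$. End the round.

*Step 3.* Apply Lemma 5 to $Q$. In outcome a, stop and return the result. In outcome b, draw $x$ from the average of $\omega$ and the uniform distribution, choose $r\ne Q(x)$ uniformly, and multiply $(x,r)$ by $\max(2,\rho(Q(x),r))$.

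*Proof of Theorem 4.* Put $\Phi(w)=\sum_h\pi(h)\log(\pi(h)/w(h))$. Then $\Phi\ge0$, and initially $\Phi\le\log|\mathcal E|$. Multiplying $(x,p)$ by $t$ lowers $\Phi$ by

$$\pi\{h(x)=p\}\log t-\log\bigl(1+(t-1)u_p(x)\bigr).\tag{8}$$

Call the multiplication a *correction of strength $t$* if $p=P(x)$, $t\ge2$ and $u_p(x)\le1/t$. By (3) and (8), a correction lowers $\Phi$ by at least

$$\tfrac{74}{75}\log t-\log(2-1/t)\ge\tfrac14\log t,$$

since $2-1/t\le t^{2/3}$ for $t\ge2$.

Put $\kappa=8+4\log_2(5000k^5/\varepsilon^2)$. We claim that, in every round that does not stop, there is a number $\Delta\ge1/(3N)$ such that $\Phi$ falls by at least $\Delta$ with probability at least $e^{-\kappa\Delta}$. By the choice of $\kappa$, it is enough that a correction of some strength $t$ occur with probability at least

$$\frac{\varepsilon^2}{5000\,k^5t^2}.\tag{9}$$

*Case 1. Step 2 updates at $x$, and $\rho(Q(x),P(x))<1/\tau$.* Note that $1/N<\tau\le1/2$. Since $\rho(Q(x),p)>1/\tau$, the ultrametric inequality gives $\rho(P(x),p)>1/\tau$. By (7) and (8), multiplying $(x,p)$ by $1/2$ lowers $\Phi$ by at least $\tau/2-\tau^2/25\ge\tau/3$. This happens with probability $1-\tau\ge e^{-2\tau}$, so the claim holds with $\Delta=\tau/3$.

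*Case 2. Step 2 updates at $x$, and $\rho(Q(x),P(x))\ge1/\tau$.* Put $r=P(x)$, which differs from $Q(x)$. If $r$ is a rival at $x$, then $u_r(x)\le\tau$ by the choice of $p$. If it is not, then $u_r(x)\le1/\rho(Q(x),r)\le\tau$. Hence a correction of strength $t=\lfloor1/\tau\rfloor$ occurs with probability at least $\tau/k\ge1/(2kt)$, which exceeds (9).

*Case 3. Step 3 gives outcome b.* Put $\hat x=x$ where $Q$ and $P$ agree, and $\hat x=a_{Q(x)}$ elsewhere. For $q\ne r$, let $W_{qr}=\{x:Q(x)=q,\ P(x)=r\}$. On this set, Lemma 1 gives $|x-\hat x|_\lambda\le3\ell(q,r)$. By Lemma 5, some pair $q\neq r$ satisfies

$$\omega(W_{qr})\ge\frac{\varepsilon^2}{2304\,k^2\,\ell(q,r)^2}.$$

Put $t=\max(2,\rho(q,r))$. There are no rivals, and $u_r\le1/2$ on $W_{qr}$, so $u_r\le1/t$ there. Drawing $x\in W_{qr}$ and choosing this $r$ is therefore a correction of strength $t$. If $\rho(q,r)<N$, then $\ell(q,r)\le kt$, and the $\omega$ half of the sampling gives (9). If $\rho(q,r)=N$, the uniform half gives probability at least $1/(2kN)$, which again exceeds (9). This proves the claim.

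It follows by induction on $T$ that, from any state with $\Phi<T/(3N)$, the process stops within $T$ rounds with probability at least $e^{-\kappa\Phi}$. Indeed, the assertion is vacuous for $T=0$, and the inductive step is $e^{-\kappa\Delta}e^{-\kappa(\Phi-\Delta)}=e^{-\kappa\Phi}$.

Thus a run of $\lfloor3N\log|\mathcal E|\rfloor+1$ rounds succeeds with probability at least $|\mathcal E|^{-\kappa}$. Make $\lceil2|\mathcal E|^\kappa\rceil$ runs for each choice of tree and points, and report that there is no $b$-separated partition if none succeeds. Each multiplier is $1/2$ or an integer at most $N$, so all numbers have polynomial length. The time bound now follows from Lemma 3. QED

## 6. Lower Bounds on the Cost of Detection

We use the *randomized exponential time hypothesis* in its clause form [19]: for some $c_0>0$, no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$.

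**Gap Problem $G(k,\varepsilon)$.** Distinguish data sets having a $k$-partition that is $(1+\varepsilon)$-separated under some weight vector from data sets having no CS $k$-partition under any positive weight vector.

The Detection Problem with $b=1+\varepsilon$ and accuracy $\varepsilon/3$ solves $G(k,\varepsilon)$.

**Theorem 5.** Assume the randomized exponential time hypothesis. There are constants $c,\varepsilon_0>0$ such that the following hold for every fixed $k\ge2$, even for data whose entries have $O(\log N)$ digits.

a. No bounded-error algorithm solves $G(k,1/(30N))$ in time $O\bigl((nN)^{ck\log(nN)}\bigr)$.

b. For fixed $\varepsilon\le\varepsilon_0$, no bounded-error algorithm solves $G(k,\varepsilon)$ in time $O\bigl((nN)^{ck\log(1/\varepsilon)}\bigr)$.

*Proof.* We enlarge the construction of Sect. 3. Repeat clauses so that the formula has exactly $Ksg$ of them, and divide them into batches of $g$, indexed by $(t,i)$. An element $a\in\mathbb F_3^g$ picks one literal from each clause of a batch. Two triples $(t,i,a)$ and $(t',i',a')$, possibly equal, *conflict* if the literals they pick include a complementary pair. The formula is satisfiable exactly when some selection has no conflicts.

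Introduce the non-negative vectors

$$\varphi=\frac9{8(q-1)}\sum_a(\mathbf 1_t-B_{tia})\quad\text{for each }(t,i),\tag{10}$$

$$\varphi=\frac9{10}(B_{tia}+B_{t'i'a'})\quad\text{for each conflict}.\tag{11}$$

For each $\varphi$, add to group 1 a rational point $z_\varphi\ge0$ satisfying, coordinatewise on the blocks,

$$8\cdot\mathbf 1_1+\varphi-\delta/K\le z_\varphi^2\le8\cdot\mathbf 1_1+\varphi .$$

Rounding square roots down to multiples of $\delta/(7K)$ achieves this. Finally, divide each of the segments

$$[0,\,3\cdot\mathbf 1_t],\qquad[(6+\delta)\mathbf 1_t,\,(9+\delta)\mathbf 1_t],\qquad[0,\,z_\varphi]$$

into $k$ equal pieces, and add the division points to the corresponding group. The resulting set has $q\le N=O(k^3s^2q^2)$ points.

*A satisfiable formula gives a $(1+\delta/3)$-separated partition.* Use the weight vector of a selection without conflicts. By (4), $\lambda\cdot\varphi\le1$ for every $\varphi$. Hence $|z_\varphi|\le3$, and

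$$|z_\varphi-3\cdot\mathbf 1_1|^2\le18-6\sqrt{8-\delta}<1.1^2 .$$

Since $1.1+\sqrt{8/3}<3$, all the points $z_\varphi$ may join the low cluster of group 1. Its diameter remains 3, and it remains in the ball of radius 3 about $0$. The division points lie in the convex hulls of the clusters. Thus the conclusion of Lemma 4 still holds.

*A CS $k$-partition gives a satisfying assignment.* Let the weight vector be $\lambda>0$. Two of the $k+1$ points of a divided segment share a cluster, so by (∗) the whole segment lies in one cluster. Put $\sigma_t=\lambda\cdot\mathbf 1_t$, let $\bar\lambda=\lambda/\sigma_t$ on $\Omega_t$, and put $p_{tia}=\bar\lambda\cdot B_{tia}$. A switch $f$ of group $t$ with value $p$ satisfies

$$|f-3\cdot\mathbf 1_t|_\lambda^2=(1+15p)\sigma_t\le9\sigma_t\quad\text{if }p\le\tfrac12,$$

$$|f-(6+\delta)\mathbf 1_t|_\lambda^2\le\tfrac12\bigl((4+\delta)^2+(1-\delta)^2\bigr)\sigma_t\le9\sigma_t\quad\text{if }p>\tfrac12 .$$

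The segment $[0,3\cdot\mathbf 1_t]$ has squared length $9\sigma_t$. By (∗), $f$ lies with this segment in the first case, and with $[(6+\delta)\mathbf 1_t,(9+\delta)\mathbf 1_t]$ in the second.

Each of the $K$ groups therefore meets at most two clusters. As there are $k$ clusters, these two segments lie in different clusters for every $t$. Scale $\lambda$ so that $\min_t\sigma_t=1$. Then some distance between clusters equals $3+\delta$, so every squared distance within a cluster is less than $9+7\delta$. This bound also holds for $\bar\lambda$, because $\bar\lambda\le\lambda$.

Apply the bound to the pairs $(0,z_\varphi)$, and to $(0,f)$ or $((9+\delta)\mathbf 1_t,f)$ as appropriate. The last two have squared $\bar\lambda$-distances $4+45p$ and at least $4+45(1-p)$, respectively. We obtain

$$\bar\lambda\cdot\varphi<1+8\delta,\qquad\text{and}\qquad p_{tia}<\tfrac19+\tfrac\delta6\ \text{ or }\ p_{tia}>\tfrac89-\tfrac\delta6.\tag{12}$$

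If the first alternative held for all $a$ at some $(t,i)$, the vector (10) would satisfy

$$\bar\lambda\cdot\varphi>(1+10\delta)(1-3\delta/16)>1+8\delta,$$

contrary to (12). So we can select, for each $(t,i)$, an element satisfying the second alternative. A conflict among the selected triples would give $\bar\lambda\cdot\varphi>1.6-0.3\delta>1+8\delta$ in (11), since $\delta\le 1/30$. Hence the formula is satisfiable.

*Choice of parameters.* The gap is $\delta/3=1/(30q)$, and $k\le3K$.

For a, take $g=s=\lceil\sqrt{m/K}\,\rceil$. For large $m$ we have $\log(nN)\le7g$ and $Kg^2\le2m$. The supposed algorithm would decide satisfiability in time $e^{294cm+o(m)}$.

For b, take $g=\lfloor\log_3(1/(30\varepsilon))\rfloor$ and $s=\lceil m/(Kg)\rceil$. Then $nN$, and the time needed to build the instance, are at most $9^{m/(Kg)}$ times a polynomial in $m$. For small $\varepsilon_0$ we have $\log(1/\varepsilon)\le2g$. The total time would be at most $9^{m/g}+9^{6cm}$ times a polynomial in $m$.

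Both conclusions contradict the hypothesis when $c$ and $\varepsilon_0$ are small enough in terms of $c_0$. QED

Under the hypothesis, the exponent of Theorem 3 therefore has optimal order, and so does that of Theorem 4 when $\varepsilon\le1/k$ is sufficiently small.

## 7. CS Clusters and General Inner Products

We finish by showing that the upper bounds depend both on the convex hull in the definition of CWS clusters and on the restriction to changes of scale.

**Lemma 6.** Suppose that $X=-X$ has a CS 2-partition relative to an inner product. Then negation exchanges the two clusters. Moreover, $\langle x,y\rangle$ is positive when $x$ and $y$ share a cluster, and negative otherwise.

*Proof.* By (∗), an isometry of $X$ permutes the clusters. If $x$ has largest norm, then $x,-x$ realize the diameter of $X$, so they lie in different clusters. Thus negation exchanges the clusters. If $x,y$ share a cluster, then $|x-y|<|x+y|$, so $\langle x,y\rangle>0$. Otherwise apply this to $x,-y$. QED

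**Theorem 6.**

a. There are $N$ points in $R^{N(N-1)}$ for which every partition into at least two sets is CS under some positive weight vector.

b. It is NP-complete to decide whether a rational data set has a CS 2-partition under some positive weight vector.

c. If all inner products are admitted, it is NP-hard to distinguish data sets having a 2-partition with arbitrarily large $\beta$ from data sets having no CS 2-partition.

*Proof.* For a pair of points, a *plus coordinate* takes the values $1,1$ on the pair and $0$ on the other points being constructed. A *minus coordinate* takes the values $1,-1$ instead.

a) Give each pair both coordinates. Weight the plus and minus coordinates by $2,1$ if the pair is to share a cluster, and by $1,2$ otherwise. All norms are then equal. Inner products are $1$ within clusters and $-1$ between them, so the partition is CS.

b) A proposed partition can be checked by linear programming, so the problem is in NP.

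Given a 3-CNF formula in $v$ variables, introduce *main* coordinates $0,1,\dots,v$. Give the $i$th variable the value $\lambda_i$, and its negation the value $\lambda_0-\lambda_i$. We form families of linear forms. For $1\le i\le v$, family $i$ consists of $3\lambda_i-\lambda_0$ and $3\lambda_i-2\lambda_0$. Family 0 consists of $\lambda_0$ and, for each clause, the sum of its three literal values minus $\lambda_0$.

Let $V$ consist of the following points:

- a point $e$ whose main coordinates are all 1;
- for each form $F$, a point $x_F$ whose main coordinates are the coefficients of $F$;
- for each family $i$, a point $y_i$ whose main coordinates are all 0.

Give each point a private coordinate, equal to 1 there and 0 on the rest of $V$. Give each pair a plus and a minus coordinate, with two exceptions: the pairs $\{e,x_F\}$ get neither, and the pairs $\{y_i,x_F\}$ with $F$ in family $i$ get only a plus coordinate. Put $X=V\cup(-V)$. Then

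$$\langle e,x_F\rangle_\lambda=F(\lambda),\qquad\langle y_i,x_F\rangle_\lambda>0\quad(F\text{ in family }i).$$

If $X$ has a CS 2-partition, Lemma 6 shows that the forms of each family have a common non-zero sign. For family 0 this sign is positive. Hence each ratio $\lambda_i/\lambda_0$ is below $1/3$ or above $2/3$, and we call the variable true in the second case. A false literal has value below $\lambda_0/3$, so every clause contains a true literal.

Conversely, given a satisfying assignment, put $\lambda_0=10$, and put $\lambda_i=9$ or $1$ according as the variable is true or false. Each family then has a common non-zero sign. Let $s(x_F)$ and $s(y_i)$ be the sign of the corresponding family, and let $s(e)=1$. Choose positive weights on the pair coordinates so that $s(u)s(u')\langle u,u'\rangle_\lambda>0$ for all distinct $u,u'\in V$. The exceptional pairs satisfy this automatically, and the others can be adjusted independently. Then choose the private weights to make all norms equal. The set $\{s(u)u:u\in V\}$ and its negative form a CS partition.

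c) By Schaefer's theorem [20], it is NP-complete to decide whether signs $s_1,\dots,s_v\in\{\pm1\}$ can be chosen to sum to zero on each of a given list of quadruples of indices. Let the columns of a rational matrix be a basis of the real solution space of these equations, which we may assume is non-zero. Let $x_i$ be its $i$th row, and put $X=\{\pm x_1,\dots,\pm x_v\}$.

If suitable signs exist, then $w^tx_i=s_i$ for some $w$. The inner products with matrices $ww^t+\eta I$ give $\beta\to\infty$ as $\eta\to0$.

Conversely, given a CS 2-partition, let $s_i$ record the cluster of $x_i$. For a listed quadruple we have $x+y+x'+y'=0$, so $|x+y|=|x'+y'|$. By (∗) and Lemma 6, $x,y$ share a cluster exactly when $x',y'$ do. The number of plus signs in the quadruple is therefore even. The four signs are not all equal, since vectors with positive mutual inner products cannot sum to zero. Hence the signs sum to zero. QED

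Some questions remain open. We do not know whether the factor $\log k$ in Theorem 4 is needed when $\varepsilon$ is much larger than $1/k$. Theorem 3 resolves the separation index to any prescribed number of digits, but it does not decide exact equality with the threshold. Finally, the constants in our exponents are large, and we have made no numerical experiments with the process of Sect. 5.
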